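# Sharp bounds on the complexity of multiple linear models and comparison with neural networks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lower bounds on the complexity of linear methods are extended from a single linear model to libraries of $N$ linear models, the best of which is selected separately for each mapping. For every bounded convex set in a Hilbert space, selection is shown to reduce the Kolmogorov width by a factor of order at most $\sqrt{\log 2N}$, once the dimension $n$ is replaced by a constant multiple of $n+\log 2N$. A refined form of this inequality is optimal for every orthogonal set of basis functions. For the unit ball in variation with respect to non-decreasing sigmoidal perceptrons with $d$ inputs, the worst-case error of the best library has the exact order $(n+\log 2N)^{-1/(2d)}(\log 2N)^{-1/2}$ for all $n$ and $N$. The known sharp estimates of the width and of the metric entropy of this ball are the two extreme cases. The dependence on $d$ is determined within absolute constants when $n\ge 12^d\log_2 2N$. Corresponding results hold for all powers of the ramp function.

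**KEY WORDS:** multiple models; non-linear Kolmogorov widths; variation norms; curse of dimensionality; neural networks.

## 1. INTRODUCTION

The usual way of proving that neural networks are more economical than linear methods is to exhibit a class of mappings that small networks approximate well and whose Kolmogorov widths decrease slowly. Balls in variation with respect to the computational units are the natural candidates. By the theorem of Maurey, Jones and Barron [1–3], networks with $O(\varepsilon^{-2})$ units approximate their elements within $\varepsilon$.

Hlaváčková-Schindler and Sanguineti [4, Proposition 3 and Corollary 3] bounded the widths of such balls from below by means of metric entropy, assuming the presence of a large orthogonal subset. For sigmoidal perceptrons on $[0,1]^d$, they found that a linear model of accuracy $\varepsilon$ needs a number of basis functions of order at least $\varepsilon^{-2d/(d+2)}/\log(1/\varepsilon)$. A direct use of orthogonality gives the order $\varepsilon^{-d}$ [3, 5]. Siegel and Xu [6] later proved that the correct order for fixed $d$ is $\varepsilon^{-2d}$, and they also determined the metric entropy.

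These width estimates concern one fixed linear model. In adaptive control [7] and in model reduction [8], one often prepares several linear models and switches among them; multiple models are also part of the selection procedure of Reference [4]. The best accuracy attainable on a class $Y$ with $N$ models of dimension $n$ is Temlyakov's non-linear Kolmogorov width $d_n(Y,N)$ [9]. The lower bounds for it that we know of come either from merging all the models into one or from metric entropy [9, 10]. For perceptrons, both miss the true order by a power of $n$ over a wide range of library sizes.

This paper has three aims. Throughout, $b=\lfloor\log_2 2N\rfloor$ is the number of binary digits of $N$.

The first aim is a lower bound that covers all libraries and needs no orthogonality assumption. We prove that every bounded convex subset $Y$ of a Hilbert space satisfies

$$d_n(Y,N)\ \ge\ \frac{1}{72\sqrt k}\;d_{10^4(n+k)N^{1/k}}(Y),\qquad k=1,2,\dots \tag{1}$$

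where the right-hand side contains the ordinary Kolmogorov width. For balls in variation with respect to orthogonal sets, (1) with the best $k$ can be reversed, up to constant factors in the error, in $n+b$ and in $b$.

The second aim is the exact tradeoff between the number and the dimension of the models. For the unit ball $K$ in variation with respect to non-decreasing sigmoidal perceptrons, we obtain

$$d_n(K,N)\ \asymp\ d^{-1/4}\,(n+b)^{-1/(2d)}\,(1+b/d)^{-1/2}. \tag{2}$$

The lower bound holds with an absolute constant for all $n$, $N$ and $d$. The upper bound holds with an absolute constant when $n\ge12^db$, and with a constant depending on $d$ otherwise. For fixed $d$, the cases $N=1$ and $n=1$ correspond to the width and entropy estimates of Reference [6]. The contribution of (2) is the whole range between them.

The third aim is a comparison with networks. It follows from (2) that libraries of $n$-dimensional models reach the known rate of networks with $n$ perceptrons only when $N$ is exponential in $n$. A similar separation holds for every bounded set of computational units.

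Sections 2 and 3 describe the models and the quantities used to compare them. Section 4 gives a general upper bound for libraries. Section 5 contains the proof of (1), its consequences and its optimality. Perceptron networks are treated in Section 6, and Section 7 closes with some remarks.

## 2. THE STRUCTURES OF LINEAR, MULTIPLE LINEAR AND NEURAL-NETWORK MODELS

The ambient space $(X,\|\cdot\|)$ is a real Hilbert space, and all subsets considered are non-empty. A *linear model* of complexity $n$ is a subspace of dimension at most $n$. A *multiple linear model*, or *library*, is a finite family of such subspaces. A mapping is approximated by the nearest element of their union. No continuity or computability is required of the rule that selects the subspace, and the coefficients are unrestricted.

Given a set $G\subset X$ of computational units, a *neural-network model* with $n$ units is the set $\mathrm{span}_nG$ of linear combinations of at most $n$ elements of $G$. The set of convex combinations of at most $n$ elements is $\mathrm{conv}_nG$. Our hypothesis classes are the unit balls in $G$-variation,

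$$K_G=B_1(\|\cdot\|_G)=\mathrm{cl\,conv}\,(G\cup-G).$$

A *sigmoidal* is a measurable function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is convenient to translate the unit cube to $\Omega=[-\frac12,\frac12]^d$. In $L_2(\Omega)$ we consider the set of perceptrons

$$P_d(\sigma)=\{x\mapsto\sigma(v\cdot x+t):\ v\in\mathbb R^d,\ t\in\mathbb R\}$$

and, for integers $r\ge0$, the sets

$$G_d^r=\{g_{\omega,t}:\ |\omega|=1,\ |t|\le\sqrt d/2\},\qquad g_{\omega,t}(x)=(\omega\cdot x-t)_+^r .$$

Here $|\cdot|$ is the Euclidean norm and $u_+^0$ is the Heaviside function. The case $r=1$ gives ramp (ReLU) units. We write $K_d^r=K_{G_d^r}$.

We recall (cf. Reference [11]) that, for every non-decreasing sigmoidal $\sigma$,

$$G_d^0\subseteq\mathrm{cl}\,P_d(\sigma)\qquad\text{and}\qquad B_1(\|\cdot\|_{P_d(\sigma)})=K_d^0. \tag{3}$$

Indeed, $\sigma(\lambda(\omega\cdot x-t))$ tends to $g_{\omega,t}$ in $L_2(\Omega)$ as $\lambda\to\infty$. Conversely, $\sigma(v\cdot x+t)$ is a uniform limit of averages of indicators of its superlevel sets, and each such indicator agrees almost everywhere with an element of $G_d^0$.

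## 3. THE COMPLEXITY OF MODEL SELECTION

The worst-case error in modelling a class $Y$ by a set $Z$ is the deviation

$$\delta(Y,Z)=\sup_{f\in Y}\|f-Z\|,\qquad \|f-Z\|=\inf_{h\in Z}\|f-h\|.$$

Following Reference [9], for real numbers $n\ge0$ and $N\ge1$ we put

$$d_n(Y,N)=\inf_{\mathcal L}\ \delta\Big(Y,\bigcup_{L\in\mathcal L}L\Big),$$

where $\mathcal L$ ranges over the libraries of at most $N$ subspaces, each of dimension at most $n$. The Kolmogorov width is $d_n(Y)=d_n(Y,1)$.

These quantities do not change when $Y$ is replaced by its closure, and

$$d_n(K_G)=d_n(G),\qquad d_{nN}(Y)\le d_n(Y,N)\le d_n(Y). \tag{4}$$

The first identity is special to $N=1$. In general, $d_n(K_G,N)$ is much larger than $d_n(G,N)$.

We also use a classical fact. If $G$ contains $i$ mutually orthogonal elements of norm at least $s>0$, then

$$d_{i/2}(G)\ge s/\sqrt2. \tag{5}$$

This holds because the squared norms of the projections of orthonormal vectors on a subspace add up to at most its dimension.

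From now on, $n$ and $N$ are positive integers. The integer $b=\lfloor\log_22N\rfloor$ satisfies $N<2^b\le2N$ and measures the information needed to name the selected model. The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change from line to line.

## 4. UPPER BOUNDS ON THE COMPLEXITY OF MULTIPLE LINEAR MODELS

The basic tool is the following result.

*Theorem 1* (Maurey [1], Jones [2], Barron [3])

Let $Z\subset X$ consist of elements of norm at most $s$, and let $f\in\mathrm{conv}\,Z$. For every positive integer $k$ there is $h\in\mathrm{conv}_kZ$ with $\|f-h\|\le s/\sqrt k$.

Applying Theorem 1 at several scales is a standard way of estimating the entropy of convex hulls [6, 12]. We use it with subspaces in place of points. The hypothesis below says that, for approximating *single units*, $M$ models of dimension $m$ obey the same bound as one model of dimension $mM$.

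*Proposition 1*

Let $G\subset X$ be bounded, $\beta,\eta>0$ and $d,m_0\ge1$. Suppose that

$$d_m(G,M)\le\eta\,(mM)^{-\beta/d}\qquad\text{for all real } m\ge m_0,\ M\ge1. \tag{6}$$

Then, whenever $n\ge m_0b$,

$$d_n(K_G,N)\le C_\beta\,\eta\,n^{-\beta/d}(1+b/d)^{-1/2}.$$

*Proof*

Put

$$A=2+4\sum_{j\ge1}2^{-j\beta}(3+j+j\beta),\qquad \kappa=\frac{b}{Ad}.$$

If $\kappa<1$, the claim follows from (4) and from (6) with $M=1$. Assume that $\kappa\ge1$. Then $b\ge2$ and $n/2\ge m_0$. Define

$$m=\frac{n}{A\kappa}=\frac{nd}{b}\ge m_0,\qquad k_j=\lfloor\kappa2^{-j\beta}\rfloor,\qquad M_j=\kappa2^{jd},\qquad \varepsilon_j=2A^\beta\eta\,n^{-\beta/d}2^{-j\beta}.$$

Let $J\ge0$ be the last index with $k_J\ge1$. For $j\le J$ we have $2k_j\ge\kappa2^{-j\beta}$.

By (6), there is a subspace $L_0$ of dimension at most $n/2$ that approximates $G$ within $\varepsilon_0$. Likewise, for $1\le j\le J$ there is a library $\mathcal L_j$ of at most $M_j$ subspaces of dimension at most $m$ that approximates $G$ within $\varepsilon_j$. For $g\in G\cup-G$ and $0\le j\le J$, let $u_j(g)$ be a nearest approximant at level $j$.

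Let $f=\sum_ic_ig_i$ be a convex combination of elements of $G\cup-G$. Set

$$f_0=\sum_ic_iu_0(g_i),\qquad f_j=\sum_ic_i\big(u_j(g_i)-u_{j-1}(g_i)\big)\quad(1\le j\le J).$$

Then $\|f-\sum_{j=0}^Jf_j\|\le\varepsilon_J\le2^\beta\varepsilon_0/\kappa$. By Theorem 1, each $f_j$ with $j\ge1$ lies within $2\varepsilon_{j-1}/\sqrt{k_j}$ of a combination $h_j$ of $k_j$ of the differences $u_j(g_i)-u_{j-1}(g_i)$. Hence $h=f_0+\sum_{j=1}^Jh_j$ satisfies

$$\|f-h\|\le\frac{2^\beta\varepsilon_0}{\kappa}+\frac{C_\beta\varepsilon_0}{\sqrt\kappa}\sum_{j\ge1}2^{-j\beta/2}\le \frac{C_\beta\varepsilon_0}{\sqrt\kappa}.$$

Since $\kappa\ge(1+b/d)/(2A)$, this is the required error.

The element $h$ belongs to a sum of $L_0$ and, for each $j$, of $2k_j$ members of $\mathcal L_j$, repetitions being allowed. Here we use $k_j+k_{j+1}\le2k_j$. Such a sum has dimension at most

$$\frac n2+2m\kappa\sum_{j\ge1}2^{-j\beta}\le n.$$

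The number of unordered selections at level $j$ is at most

$$\big(e(1+M_j/(2k_j))\big)^{2k_j}\le\big(2e\,2^{j(d+\beta)}\big)^{2k_j}.$$

So the binary logarithm of the number of possible sums is at most

$$2\kappa d\sum_{j\ge1}2^{-j\beta}(3+j+j\beta)\le\frac{A\kappa d}{2}=\frac b2\le b-1\le\log_2N.$$

These sums therefore form an admissible library, which does not depend on $f$. $\square$

## 5. LOWER BOUNDS ON THE COMPLEXITY OF MULTIPLE LINEAR MODELS

We first indicate what earlier methods give.

*Example 1 (Merging and entropy arguments for perceptrons)*

Fix $d\ge2$ and let $K=K_d^0$. The width estimate of Reference [6] and (4) imply $d_n(K,N)\ge c_d(nN)^{-1/(2d)}$. The entropy estimate of Reference [6] and a theorem of Petrova and Wojtaszczyk [10, Theorem 4.3] imply

$$d_n(K,N)\ge c_d\big((n+b)\log_2(n+b)\big)^{-1/2-1/(2d)}.$$

For $b$ of order $\sqrt n$, the first bound decays faster than every power of $n$, and the second is smaller than $n^{-1/2-1/(2d)}$. By (2), the true order is $n^{-1/4-1/(2d)}$.

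An entropy argument charges about the same for one more basis function as for one more bit of selection. To distinguish the two, we count how many short averages of units can lie close to a single subspace.

The first lemma puts an arbitrary set of units in a convenient position. It uses the maximal-volume choice familiar from Auerbach's lemma, and plays the part of a restricted invertibility theorem [13].

*Lemma 1*

Let $G\subset X$ be bounded, $m$ a positive integer and $0<\rho<d_{m-1}(G)$. There exist a linear map $U:X\to\mathbb R^m$ with $\|U\|\le4/\rho$ and elements $g_i\in G$, $i\in I$, with $\mathrm{card}\,I\ge m/2$, such that the vectors $z_i=Ug_i$ satisfy

$$|z_i|^2\ge\frac78,\qquad \Big|\sum_{i\in I}c_iz_i\Big|^2\le\sum_{i\in I}c_i^2\quad\text{for all real }c_i. \tag{7}$$

*Proof*

Let $v^*$ be the supremum of the volumes of the parallelepipeds spanned by $m$ elements of $G$. It is finite, and it is positive because $d_{m-1}(G)>0$. Choose $g_1,\dots,g_m\in G$ spanning a volume $v\ge v^*\rho/d_{m-1}(G)$.

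Let $E_i$ be the span of the $g_j$ with $j\ne i$. Replacing $g_i$ by an arbitrary element of $G$ shows that

$$v^*\ge v\,\frac{\delta(G,E_i)}{\|g_i-E_i\|}\ge v\,\frac{d_{m-1}(G)}{\|g_i-E_i\|}.$$

Thus $\|g_i-E_i\|\ge\rho$, and there are vectors $g_i^*$ of norm at most $1/\rho$ that are biorthogonal to the $g_i$.

Define $T:X\to\mathbb R^m$ by $Tf=(\langle f,g_i^*\rangle)_{i\le m}$. Then $Tg_i$ is the coordinate vector $e_i$, and $\mathrm{tr}\,TT^*\le m/\rho^2$. Let $P$ be the orthogonal projection on the span of the eigenvectors of $TT^*$ with eigenvalues larger than $16/\rho^2$. Its rank is at most $m/16$, and $U=T-PT$ has norm at most $4/\rho$.

The vectors $z_i=e_i-Pe_i$ are orthogonal projections of orthonormal vectors, which gives the second inequality in (7). Since $\sum_i|Pe_i|^2\le m/16$, at least $m/2$ indices satisfy $|Pe_i|^2\le1/8$. We take these as $I$. $\square$

The second lemma is the main step. It gives a probability that is the $k$th power of a small ratio, and this is what allows a union bound over a large library.

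*Lemma 2*

Let $z_1,\dots,z_M\in\mathbb R^m$ satisfy (7), let $L$ be a subspace of dimension at most $n$, and let $k$ be a positive integer with $4k<M$. Draw $i_1,\dots,i_{4k}$ uniformly and without replacement from $\{1,\dots,M\}$. Then

$$\Pr\Big(\mathrm{dist}\Big(\sum_{j=1}^{4k}z_{i_j},\,L\Big)<\frac29\sqrt k\Big)\le(16p)^k,\qquad p=\frac{8n+256k}{M-4k}.$$

*Proof*

Let $\Pi$ be the orthogonal projection on $L^\perp$. We classify the draws successively as good or bad. Let $y$ be the sum of the vectors obtained in the *good* draws made so far, with $y=0$ at the start. The next draw, of index $i$, is called good if

$$|z_i-\Pi z_i|^2\le\frac18\qquad\text{and}\qquad|\langle\Pi y,z_i\rangle|\le\frac18 .$$

By duality, (7) gives $\sum_i\langle w,z_i\rangle^2\le|w|^2$ for every $w$. Summing this over an orthonormal basis of $L$, we see that at most $8n$ indices violate the first condition. The drawn indices are distinct, so $|y|^2\le4k$. Taking $w=\Pi y$, we see that at most $256k$ indices violate the second condition.

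Thus, conditionally on the past, each draw is bad with probability at most $p$. The probability of at least $k$ bad draws is therefore at most $\binom{4k}{k}p^k\le(16p)^k$.

A good draw increases $|\Pi y|^2$ by

$$|\Pi z_i|^2+2\langle\Pi y,z_i\rangle\ge\frac34-\frac14=\frac12,$$

whereas a bad draw leaves $y$ unchanged. If there are fewer than $k$ bad draws, the final $y$ satisfies $|\Pi y|^2\ge3k/2$, and by (7) the sum of the bad vectors has norm at most $\sqrt k$. In this case

$$\Big|\Pi\sum_jz_{i_j}\Big|\ge\big(\sqrt{3/2}-1\big)\sqrt k>\frac29\sqrt k.\qquad\square$$

*Theorem 2*

Let $G$ be a bounded subset of a Hilbert space. For all positive integers $n$, $N$ and $k$,

$$d_n(K_G,N)\ \ge\ d_n(\mathrm{conv}_{4k}G,N)\ \ge\ \frac1{72\sqrt k}\;d_{10^4(n+k)N^{1/k}}(G). \tag{8}$$

*Proof*

Only the second inequality needs proof. Let $D=10^4(n+k)N^{1/k}$ and $m=\lfloor D\rfloor+1$. We may assume that $d_D(G)=d_{m-1}(G)$ is positive. Take $0<\rho<d_D(G)$ and apply Lemma 1. With $M=\mathrm{card}\,I\ge D/2$, the number $p$ in Lemma 2 satisfies

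$$16p\le\frac{4096\,(n+k)}{4996\,(n+k)N^{1/k}}<N^{-1/k}.$$

Let $L_1,\dots,L_N$ be subspaces of $X$ of dimension at most $n$, and apply Lemma 2 to each $UL_l$. Since $N(16p)^k<1$, there is one choice of indices for which $\sum_jz_{i_j}$ has distance at least $\frac29\sqrt k$ from every $UL_l$. The average $f=\frac1{4k}\sum_jg_{i_j}$ then satisfies

$$\|f-L_l\|\ge\frac\rho4\,\mathrm{dist}(Uf,UL_l)\ge\frac\rho4\cdot\frac{1}{4k}\cdot\frac{2\sqrt k}9=\frac{\rho}{72\sqrt k}$$

for every $l$. It remains to let $\rho$ tend to $d_D(G)$. $\square$

For a convex set $Y$, the choice $G=Y$ gives (1). Taking $k=b$ yields the following simple form.

*Corollary 1*

Every bounded convex subset $Y$ of a Hilbert space satisfies

$$d_n(Y,N)\ge\frac{d_{2\cdot10^4(n+b)}(Y)}{72\sqrt b}.$$

For $Y=K_G$, the mapping that witnesses this bound is a network with only $4b$ units and equal output weights, however large $n$ is. When the widths decrease slowly, a smaller $k$ is better.

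*Corollary 2*

Let $G\subset X$ be bounded, $\beta,\eta>0$ and $d\ge1$. If $d_m(G)\ge\eta\,m^{-\beta/d}$ for all positive integers $m$, then

$$d_n(K_G,N)\ge c_\beta\,\eta\,(n+b)^{-\beta/d}(1+b/d)^{-1/2}.$$

*Proof*

Take $k=\lceil b/d\rceil$ in (8). Then $k\le b$, $k\le1+b/d$ and $N^{1/k}\le2^d$. Finally, $(10^4\,2^d)^{-\beta/d}\ge(2\cdot10^4)^{-\beta}$. $\square$

*Example 2 (Sets that do not vanish quickly)*

The hypothesis of Reference [4, Proposition 3] provides, for each positive integer $j$, at least $j^d$ orthogonal elements of $G$ of norm at least $1/j$. Using (5) with $j=\lceil(2m)^{1/d}\rceil$ gives $d_m(G)\ge m^{-1/d}/(4\sqrt2)$, an estimate of the kind obtained in Reference [5]. Under that hypothesis, Corollary 2 gives, with an absolute constant,

$$d_n(K_G,N)\le\varepsilon\qquad\text{implies}\qquad n+b\ge\bigg(\frac{c}{\varepsilon\sqrt{1+b/d}}\bigg)^{d}.$$

We next show that Theorem 2 is optimal, whatever the rate of decrease of the widths. Put

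$$\Lambda_G(n,N)=\sup_{k=1,2,\dots}\ k^{-1/2}\,d_{10^4(n+k)N^{1/k}}(G).$$

*Proposition 2*

Let $G=\{s_ie_i:i\ge1\}$, where the $e_i$ are orthonormal and $s_1\ge s_2\ge\dots\ge0$. Then

$$\frac12\,d_{10^5(n+b)}\big(K_G,(2N)^4\big)\ \le\ \Lambda_G(n,N)\ \le\ 72\,d_n(K_G,N).$$

*Proof*

The second inequality is Theorem 2. For the first, write $\Lambda=\Lambda_G(n,N)$ and $a=2\cdot10^4(n+b)$. Let $j\ge1$, $i\ge2^ja$ and $k=\lceil b/j\rceil$. Then $10^4(n+k)N^{1/k}\le i/2$, so (5) gives

$$s_i^2\le2k\Lambda^2\le2(1+b/j)\Lambda^2. \tag{9}$$

For each $j\ge1$, divide $[2^ja,2^{j+1}a)$ into $2^jb$ intervals of length $a/b$, called blocks of level $j$. To each family of blocks whose levels add up to at most $b$, associate the span of those $e_i$ for which $i<2a$ or $i$ lies in a block of the family. Its dimension is at most $2a+b(a/b+1)\le10^5(n+b)$. Giving a family with level sum $l$ the weight $4^{b-l}$, we see that the number of these families is at most

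$$4^b\prod_{j\ge1}(1+4^{-j})^{2^jb}\le(4e)^b\le(2N)^4.$$

Let $f=\sum_ic_is_ie_i$ be a finite sum with $\sum_i|c_i|\le1$. Select a block of level $j$ if it contains an index with $|c_i|>j/b$. The levels of the selected blocks add up to at most $b$.

In an unselected block of level $j$ we have $|c_i|\le\min\{1,j/b\}$, and hence $|c_i|s_i^2\le4\Lambda^2$ by (9). The squared distance from $f$ to the associated subspace is thus at most $4\Lambda^2\sum_i|c_i|\le4\Lambda^2$. $\square$

To compare libraries with networks, we use a result on column selection. The Frobenius norm is denoted by $\|\cdot\|_F$.

*Theorem 3* (Guruswami and Sinop [14])

Let $H$ be a real matrix, $l\ge m$ positive integers, and $H_m$ a best approximation of $H$ of rank at most $m$. There are at most $l$ columns of $H$ such that the orthogonal projection $P$ on their span satisfies

$$\|H-PH\|_F^2\le\frac{l+1}{l+1-m}\,\|H-H_m\|_F^2.$$

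*Corollary 3*

For every bounded subset $G$ of a Hilbert space,

$$\delta\big(K_G,\mathrm{span}_{6\cdot10^4(n+b)}G\big)\le\sqrt{\frac b{n+b}}\;d_n(K_G,N).$$

*Proof*

We first combine Theorem 3 with Maurey's sampling argument. Estimates of this type are familiar in kernel quadrature (see Reference [15] and the works cited there).

Let $m=2\cdot10^4(n+b)$, and let $f=\sum_ic_ig_i$ be a convex combination of elements of $G\cup-G$. Apply Theorem 3 with $l=2m$ to the columns $\sqrt{c_i}\,g_i$, written in an orthonormal basis of their span. As $\|H-H_m\|_F\le d_m(G)$, we obtain a space $E$ spanned by at most $2m$ of the $g_i$ such that

$$\sum_ic_i\|g_i-E\|^2\le2\,d_m(G)^2.$$

Let $h$ be the average of $m$ independent elements, each equal to $g_i$ with probability $c_i$. The expectation of $\|(f-h)-E\|^2$ is at most $2d_m(G)^2/m$. Hence

$$\delta(K_G,\mathrm{span}_{3m}G)\le \frac{d_m(G)}{100\sqrt{n+b}},$$

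and Corollary 1 completes the proof. $\square$

Thus, for every type of unit, networks with $O(n)$ units are better by a factor tending to infinity than libraries of $2^{o(n)}$ linear models of dimension $n$.

## 6. APPLICATION TO PERCEPTRON NETWORKS

In this section $X=L_2(\Omega)$, $r\ge0$ is an integer and $\beta=r+\frac12$. We use the following known upper bounds.

*Theorem 4* (Makovoz [16] for (i), Siegel and Xu [6] for (ii))

For all positive integers $d$ and $j$:

(i) $\delta(K_d^0,\mathrm{span}_jG_d^0)\le C_d\,j^{-1/2-1/(2d)}$;

(ii) $K_d^r$ can be covered by $2^{j-1}$ balls of radius $C_{r,d}\,j^{-1/2-\beta/d}$.

We now check the hypotheses of Proposition 1 and Corollary 2 with constants that do not depend on $d$.

*Proposition 3*

For all real $m\ge m_0=2^r12^d$ and $M\ge1$,

$$d_m(G_d^r,M)\le C_r\,d^{-\beta/2}(mM)^{-\beta/d}.$$

*Proof*

Let $R=\sqrt d/2$, so that $|x|\le R$ on $\Omega$. Put

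$$p=\lfloor(m/m_0)^{1/d}\rfloor,\qquad q=\max\{1,\lfloor M^{1/d}/6\rfloor\},\qquad h=\frac{6R}{pq}.$$

Note that $pq\ge c_r(mM)^{1/d}$. We construct at most $M$ partitions of $\Omega$, each with at most $(3p)^d$ pieces, having the following property. For every $s(x)=\omega\cdot x-t$ with $|\omega|=1$ and $|t|\le R$, there is a partition on each piece of which either $s>0$ throughout, or $s<0$ throughout, or $|s|\le h$ throughout.

If $q=1$, the single partition into $p^d$ equal cubes suffices, since their diameter is $2R/p\le h$.

Let $q\ge2$. A volume comparison in a spherical shell gives a $1/q$-net of the unit sphere with at most $2d(1+2q)^{d-1}$ points. Let $\omega_0$ range over this net, and let $t_0$ range over the midpoints of $q$ equal subintervals of $[-R,R]$. There are at most $(6q)^d\le M$ pairs $(\omega_0,t_0)$.

For each pair, put $s_0(x)=\omega_0\cdot x-t_0$ and form a partition as follows.

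- The sets $\{s_0>2R/q\}$ and $\{s_0<-2R/q\}$ are the two outer pieces.
- The slab $\{|s_0|\le2R/q\}$ is cut into $p$ parallel layers of equal thickness.
- The ball of radius $R$ in $\omega_0^\perp$ is divided into at most $(3p)^{d-1}$ Borel sets of diameter at most $2R/p$. Each layer is divided into inner pieces according to the set that contains the projection of $x$ on $\omega_0^\perp$.

The number of pieces is at most $2+p(3p)^{d-1}\le(3p)^d$.

Given $s$, choose a pair with $|\omega-\omega_0|\le1/q$ and $|t-t_0|\le R/q$. Then $|s-s_0|\le2R/q$ on $\Omega$, so $s$ has a constant strict sign on each outer piece. If $x$ and $x'$ lie in the same inner piece, then $x-x'=a\omega_0+y$ with $|a|\le4R/(pq)$, $y\perp\omega_0$ and $|y|\le2R/p$. Therefore

$$|s(x)-s(x')|\le|a|+|(\omega-\omega_0)\cdot y|\le h,$$

which proves the property.

To each partition associate the space of piecewise polynomials of total degree at most $d+r$. Its dimension is at most $\binom{2d+r}{d}(3p)^d\le2^r(12p)^d\le m$.

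Jackson's theorem in $L_2[-1,1]$ [17, Chapter 7] bounds the error of approximation by polynomials of degree $l>r$ by $C_rl^{-r}$ times the $L_2$ modulus of continuity of the $r$th derivative at $1/l$. For $u_+^r$, this modulus is at most $r!\,l^{-1/2}$. So there is a polynomial $\varphi$ of degree at most $d+r$ with

$$\int_{-1}^1|u_+^r-\varphi(u)|^2\,du\le C_r\,d^{-2\beta}.$$

On the pieces where $s$ has a constant strict sign, $g_{\omega,t}$ is a polynomial and is reproduced exactly. On the other pieces we approximate it by $h^r\varphi(s/h)$. By Ball's theorem [18], every hyperplane section of $\Omega$ has volume at most $\sqrt2$, so the distribution of $s$ has density at most $\sqrt2$. The squared error is thus at most

$$\sqrt2\int_{-h}^h|u_+^r-h^r\varphi(u/h)|^2\,du\le C_r\Big(\frac hd\Big)^{2\beta}=C_r\Big(\frac{3}{\sqrt d\,pq}\Big)^{2\beta}.\qquad\square$$

For fixed $d$, the next bound is due to Siegel and Xu [6]. We give a proof because the dependence on $d$ is needed. The use of plane waves as test functions goes back to Barron [3].

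*Proposition 4*

For all positive integers $d$ and $m$,

$$d_m(G_d^r)\ge c_r\,d^{-\beta/2}m^{-\beta/d}.$$

*Proof*

Let $V$ be a subspace of dimension at most $m$ and $\varepsilon=\delta(G_d^r,V)$. Pass to complex scalars, and let $\Pi$ be the orthogonal projection on the complement of $V$. Put $\tau=4\pi\sqrt d\,m^{1/d}$ and $w_\xi(x)=e^{\mathrm i\xi\cdot x}$.

Let $\xi=\lambda\omega$, where $\lambda$ and $\omega$ are independent and uniformly distributed on $[\tau,2\tau]$ and on the unit sphere, respectively. The area of the sphere is at least the volume of the unit ball, hence at least $(2/\sqrt d)^d$. So the density of $\xi$ is at most $(\sqrt d/(2\tau))^d$. Plancherel's theorem, applied to an orthonormal basis of $V$, gives

$$\mathbb E\|w_\xi-\Pi w_\xi\|^2\le m\,(2\pi)^d\Big(\frac{\sqrt d}{2\tau}\Big)^d\le\frac14 .$$

Thus $\mathbb E\|\Pi w_\xi\|^2\ge3/4$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac25,\frac25]$. Let $F_\xi(x)=\chi(\omega\cdot x)\,w_\xi(x)$. Since $\int_\Omega(\omega\cdot x)^2dx=1/12$, Chebyshev's inequality gives $\|F_\xi-w_\xi\|^2\le25/48$. Consequently,

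$$\mathbb E\|\Pi F_\xi\|^2\ge\Big(\sqrt{3/4}-\sqrt{25/48}\Big)^2=\frac1{48}. \tag{10}$$

On the other hand, Taylor's formula for $\chi(u)e^{\mathrm i\lambda u}$ gives

$$\Pi F_\xi=\frac1{r!}\sum_{j=0}^{r+1}\binom{r+1}{j}(\mathrm i\lambda)^{r+1-j}\int_{-1/2}^{1/2}e^{\mathrm i\lambda t}\chi^{(j)}(t)\,\Pi g_{\omega,t}\,dt .$$

Fix $\omega$. By Plancherel's theorem for functions with values in a Hilbert space, the squared norm of each of these integrals has integral at most $C_r\varepsilon^2$ with respect to $\lambda\in\mathbb R$. Averaging over $\lambda\in[\tau,2\tau]$ and then over $\omega$, we get

$$\mathbb E\|\Pi F_\xi\|^2\le C_r\,\tau^{2r+1}\varepsilon^2.$$

Together with (10), this gives $\varepsilon\ge c_r\tau^{-\beta}$. $\square$

*Theorem 5*

Let $r\ge0$ be an integer and $\beta=r+\frac12$. For all positive integers $d$, $n$ and $N$,

$$d_n(K_d^r,N)\ \ge\ c_r\,d^{-\beta/2}\,(n+b)^{-\beta/d}\,(1+b/d)^{-1/2}. \tag{11}$$

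The reverse inequality holds with a constant $C_r$ if $n\ge2^r12^db$, and with a constant $C_{r,d}$ for all $n$ and $N$.

*Proof*

The lower bound follows from Proposition 4 and Corollary 2. For $n\ge2^r12^db$, the upper bound follows from Propositions 3 and 1, as $n+b\le2n$.

Let $n<2^r12^db$, so that $n+b\le C_{r,d}\,b$. Apply Theorem 4(ii) with $j=b$. The spans of the individual centres form a library of at most $2^{b-1}\le N$ subspaces of dimension at most one. Its error is at most $C_{r,d}\,b^{-1/2-\beta/d}$, which is of the required order. $\square$

By (3), the case $r=0$ is (2). The next corollary restates it in the form used in Reference [4, Corollary 3].

*Corollary 4*

Let $\sigma$ be a non-decreasing sigmoidal, $K=B_1(\|\cdot\|_{P_d(\sigma)})$ and $\varepsilon>0$. With absolute constants $c$ and $C$,

$$d_n(K,N)\le\varepsilon\qquad\text{implies}\qquad n+b\ge\bigg(\frac{c\,\sqrt d}{\varepsilon^2(d+b)}\bigg)^{d},$$

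and

$$n\ge\max\bigg\{12^db,\ \bigg(\frac{C\sqrt d}{\varepsilon^2(d+b)}\bigg)^{d}\bigg\}\qquad\text{implies}\qquad d_n(K,N)\le\varepsilon .$$

Moreover, if $b\le n$, then

$$d_n(K,N)\ge c_d\,\sqrt{n/b}\ \ \delta\big(K,\mathrm{span}_nP_d(\sigma)\big).$$

*Proof*

The two implications are rearrangements of Theorem 5 with $r=0$. By (3), $\mathrm{span}_nG_d^0$ lies in the closure of $\mathrm{span}_nP_d(\sigma)$. The last inequality therefore follows from (11) and Theorem 4(i). $\square$

Table I lists some special cases.

Table I. Order of $d_n(K,N)$ for sigmoidal perceptrons, with $d$ fixed and $n\to\infty$.

| Number $N$ of linear models | Order of the worst-case error |
|---|---|
| $1$ (Reference [6]) | $n^{-1/(2d)}$ |
| $n^a$, $a>0$ | $n^{-1/(2d)}(\log n)^{-1/2}$ |
| $2^{n^\theta}$, $0<\theta\le1$ | $n^{-1/(2d)-\theta/2}$ |
| $2^{n^\theta}$, $\theta\ge1$ | $n^{-\theta/(2d)-\theta/2}$ |

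## 7. CONCLUDING REMARKS

The limitations of linear methods on balls in variation persist when many linear models are available and the best is chosen with full knowledge of the mapping. Convexity alone restricts the gain to the square root of the number of bits spent on the choice, up to the change of dimension in Corollary 1. This restriction is attained for orthogonal units, for sigmoidal perceptrons and for all powers of the ramp function.

For perceptrons, the tradeoff has two thresholds. In the range $n\ge12^db$, a library of $2^{O(d)}$ models improves on a single model by no more than a constant factor. Beyond that size, the error decreases like $\sqrt{d/b}$. For fixed $d$, it reaches the network rate $n^{-1/2-1/(2d)}$ when $b$ becomes proportional to $n$, and not earlier.

Two questions are not settled here. The upper bound in Theorem 5 has a constant independent of $d$ only for $n\ge2^r12^db$, and we make no claim about the exact dependence on $d$ outside this range. Also, the proof of Theorem 2 relies on the inner product, so other ambient spaces would require a different argument.

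## REFERENCES

1. Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–81. École Polytechnique: Palaiseau.
2. Jones LK. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 1992; **20**:608–613.
3. Barron AR. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 1993; **39**:930–945.
4. Hlaváčková-Schindler K, Sanguineti M. Bounds on the complexity of neural-network models and comparison with linear methods. *International Journal of Adaptive Control and Signal Processing* 2003; **17**:179–194.
5. Kůrková V, Sanguineti M. Comparison of worst case errors in linear and neural network approximation. *IEEE Transactions on Information Theory* 2002; **48**:264–275.
6. Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 2024; **24**:481–537.
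7. Narendra KS, Balakrishnan J, Ciliz MK. Adaptation and learning using multiple models, switching, and tuning. *IEEE Control Systems Magazine* 1995; **15**:37–51.
8. Bonito A, Cohen A, DeVore R, Guignard D, Jantsch P, Petrova G. Nonlinear methods for model reduction. *ESAIM: Mathematical Modelling and Numerical Analysis* 2021; **55**:507–531.
9. Temlyakov VN. Nonlinear Kolmogorov widths. *Mathematical Notes* 1998; **63**:785–795.
10. Petrova G, Wojtaszczyk P. On the entropy numbers and the Kolmogorov widths. arXiv:2203.00605, 2022.
11. Kůrková V, Kainen PC, Kreinovich V. Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks* 1997; **10**:1061–1068.
12. Ball K, Pajor A. The entropy of convex bodies with 'few' extreme points. In *Geometry of Banach Spaces*. Cambridge University Press: Cambridge, 1990; 25–32.
13. Bourgain J, Tzafriri L. Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics* 1987; **57**:137–224.
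14. Guruswami V, Sinop AK. Optimal column-based low-rank matrix reconstruction. *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms*, 2012; 1207–1214.
15. Neumayer S, Schäfer M, Ullrich T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
16. Makovoz Y. Random approximants and neural networks. *Journal of Approximation Theory* 1996; **85**:98–109.
17. DeVore RA, Lorentz GG. *Constructive Approximation*. Springer: Berlin, 1993.
18. Ball K. Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society* 1986; **97**:465–473.
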